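# Blind Measurement of the Signal-to-Interference Ratio in Independent Component Analysis and Its Resolution Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quality of a separation in independent component analysis is usually computed from known sources, or predicted by a local analysis of one algorithm. This paper shows that it can be measured blindly, for any algorithm, from $n$ samples that were not used to compute the separator. The model is noise-free, with $d$ sources and $d$ mixtures. A test first accepts or rejects an output. For an accepted output, the interference-to-signal ratio (ISR) is estimated with a finite-sample error bound that needs no assumption on the source distributions.

Suppose that fifth moments are bounded, $n/d\to\infty$, and the output approaches a suitably scaled non-Gaussian source. Then the test accepts, and any ISR much larger than $\sqrt d/n$ is measured with vanishing relative error. For large $d$, this resolution is far below the usual separation error $d/n$. As $d\to\infty$, a variant based on one FastICA step has resolution $V\sqrt{2d}/n$, where $V$ is the known asymptotic variance of one-unit FastICA. For a target density whose score grows at most linearly, no method improves on the infimum of this constant in the worst case over the interfering sources.

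## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures. The sources are never observed, so the user does not see how much interference is left in the result.

Tichavský, Koldovský and Oja [1] addressed this difficulty for FastICA. They derived the asymptotic signal-to-interference ratio (SIR) of a well initialized run, and estimated it from data in order to choose between versions of the algorithm. They also proposed a test for false solutions in which two sources are mixed at 45 degrees. Their formulas predict the average behavior of a specific algorithm near a correct solution. The question behind them is how good the separator in hand really is.

Later work studied spurious solutions [2], more general asymptotic covariances [3], stability under resampling [4], resampling confidence sets [5], and estimation and inference in growing dimension [6]. The closest work in aim is that of Kumar, Sarkar, Bickel and Bean [7]. They rank arbitrary ICA solutions by a characteristic function score and examine its relation to the separation error empirically. To our knowledge, no earlier method estimates the actual SIR of an arbitrary separator with a proved two-sided error bound. This paper gives such a method and determines its limits.

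Several ingredients are known. The Hessian of the second characteristic function was used for separation by Yeredor [8] and in Fourier PCA [9]. Loss estimation on a second sample underlies the confidence sets of [10]. Subtraction of a noise floor and the scale $\sqrt d/n$ are familiar from regression [11, 12], where the response is observed. The lower bound uses the hidden-direction calculation of [13]. The difficulty specific to ICA is that the reference signal and its distribution are both unknown, and a false solution can satisfy all first-order equations exactly.

## 2. DATA MODEL AND THE METHOD

The data block is the $d\times n$ matrix
$$X=AS,\tag{1}$$
where $d\ge2$ and $A$ is invertible. The rows $s_1,\dots,s_d$ of $S$ are independent, and each consists of i.i.d. real variables. Nothing else is assumed unless stated. The sources may be discrete, Gaussian, or without moments.

A separating vector $w$ is given. It is nonrandom, or has been computed from other data on which we condition. Its output is
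$$x=w^TX=\sum_j\xi_js_j,\qquad \xi=A^Tw .$$

### 2.1. Preprocessing

Products and functions of sequences in $\mathbb C^n$ are taken elementwise. We write
$$\langle f\rangle=\frac1n\sum_tf_t,\qquad f^\circ=f-\langle f\rangle,\qquad (f,\tilde f)=\langle \bar f\tilde f\rangle,\qquad \|f\|^2=(f,f).$$
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

Let $\mathcal L$ be the span of the centered rows of $X$, which is also the span of the $s_j^\circ$. Let $m$ be its dimension and $Q$ the $n\times n$ orthogonal projector onto it. The whitened mixtures form an orthonormal basis of $\mathcal L$. The normalized output is $y=x^\circ/\|x^\circ\|$. A constant output is rejected at once.

### 2.2. Measure of the separation quality

Put $c_j=|\xi_j|\,\|s_j^\circ\|$, and let $k$ be the index of the largest $c_j$. Up to signs and a common factor, the $c_j$ form a row of the gain matrix of [1]. The quantity to be measured is
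$$\varepsilon=\frac1{\mathrm{SIR}}=\frac{\sum_{l\ne k}c_l^2}{c_k^2}.\tag{2}$$

### 2.3. The estimators

Put $e=\exp(ix)$ and $\varphi=\langle e\rangle$. The scale of $w$ thus plays the role of a frequency. Define the bilinear form $D$ and the number $h$ by
$$D(v,v')=\varphi\langle vv'e\rangle-\langle ve\rangle\langle v'e\rangle,\qquad h=D(y,y)-\varphi^2.\tag{3}$$
The number $h$ measures the non-Gaussianity of the output.

For a sequence $F$ orthogonal to $y$, let
$$T(F)=\|QF\|^2-\frac{m-1}{n}\|F\|^2 .\tag{4}$$
This is the power of $F$ explained by the mixtures, less the part explained by chance. The basic estimator is
$$\hat\varepsilon=\frac{T(F)}{|h|^2},\qquad F=(\varphi y-\langle ye\rangle)e-D(y,y)\,y.\tag{5}$$

A second estimator uses a real nonlinearity $g$. With $\hat\mu=\langle yg(x)\rangle$ and $\hat\rho=\langle g'(x)\rangle$, it is
$$\hat\varepsilon_g=\frac{T(F_g)}{(\hat\mu-\hat\rho)^2},\qquad F_g=g(x)^\circ-\hat\mu y .\tag{6}$$
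For a standardized output, (6) is the squared tangent of the angle moved in one step of one-unit FastICA, minus the plug-in prediction of that algorithm's ISR.

## 3. TEST OF FALSE SOLUTIONS

The estimators cannot be used alone. If $s_1$ and $s_2$ have the same law, the mixture $(s_1+s_2)/\sqrt2$ is a stationary point of every FastICA contrast. At this point (5) and (6) would report almost no interference, although $\varepsilon\approx1$.

We therefore also check the second order. Let $\eta$ be the spectral norm of the matrix of the form
$$B(v,v')=D(v,v')-\varphi^2\langle vv'\rangle-h\langle vy\rangle\langle v'y\rangle\tag{7}$$
in a real orthonormal basis of $\mathcal L$. For a level $\alpha\in(0,1/2)$, put
$$\zeta=\frac3{\sqrt{\alpha(n-1)}},\qquad \theta=\frac{\eta+\zeta}{|h|}.\tag{8}$$
The output is **accepted** if $\theta\le1/5$. The test and both estimators cost $O(nd^2+d^3)$ operations.

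**Proposition 1.** *For all $d,n\ge2$, all $A$ and $w$, and all source distributions,*
$$\Pr\{\theta\le1/5\ \text{ and }\ \varepsilon>8\theta^2\}\le\alpha .$$

*Proof:* See Appendix B.

The test thus guards against false solutions of every form, whatever the number of sources mixed in them.

## 4. ANALYSIS

The main result is a two-sided bound. It involves the observable quantities
$$\nu=\sum_{t=1}^n\Big|Q_{tt}-\frac mn\Big|,\qquad \omega=\frac{\sqrt d+\nu}{n}.\tag{9}$$

**Proposition 2.** *There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Let $n\ge4d$. For all $A$ and $w$, and all source distributions, with probability at least $1-2\alpha$ either the output is rejected or*
$$|\hat\varepsilon-\varepsilon|\le C_\alpha\left[\theta\varepsilon+\frac{\varepsilon d/n+\sqrt{\varepsilon\omega}+\omega}{|h|^2}\right].\tag{10}$$

*Proof:* See Appendix C.

Distributional assumptions are needed only to show that good outputs are accepted and to evaluate the bound. Let $\varepsilon_0$ be the population ISR, that is, (2) with $c_j$ replaced by $|\xi_j|$. We consider sequences of models satisfying the following condition, with $K$ fixed.

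**(R)** $n/d\to\infty$ and $\varepsilon_0\to0$. All sources have zero mean, unit variance and $\mathrm E|s_j|^5\le K$, and $\sum_j\xi_j^2\le K$.

Under (R), $k$ denotes the index of the largest $|\xi_j|$. If $\varphi_j$ is the characteristic function of source $j$, put
$$h_j=(\varphi_j')^2-\varphi_j\varphi_j''-\varphi_j^2 .$$
Near zero this equals $-\varphi_j^2[1+(\log\varphi_j)'']$, so it vanishes identically only for a Gaussian source.

**Proposition 3.** *Assume (R) and $|h_k(\xi_k)|\ge1/K$. Then $\varepsilon=\varepsilon_0(1+o_p(1))$ and*
$$\theta=O_p\big(\sqrt{\varepsilon_0}+\sqrt{d/n}\big),\qquad |h|^{-1}=O_p(1),\qquad \omega=O_p(\sqrt d/n).$$
*Consequently the output is accepted with probability tending to one, and*
$$\hat\varepsilon/\varepsilon\to1\ \text{ in probability whenever }\ n\varepsilon_0/\sqrt d\to\infty.\tag{11}$$

*Proof:* See Appendix D.

The next two results describe the boundary $\varepsilon\asymp\sqrt d/n$. Let $g\in C^2$ be bounded together with its first two derivatives. The nonlinearities "tanh" and "gauss" are examples. For a standardized variable $s$, put
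$$\mu=\mathrm E[sg(s)],\qquad\rho=\mathrm E[g'(s)],\qquad V=\frac{\operatorname{var}g(s)-\mu^2}{(\mu-\rho)^2}.\tag{12}$$
This is the one-unit variance in [1, eq. (18)], with the mean of $g$ removed to cover asymmetric sources.

**Proposition 4.** *Assume (R), $d\to\infty$ and $\xi_k\to1$. Let the law of source $k$ converge weakly to that of $s$, and let $\mu\ne\rho$. Then*
$$\hat\varepsilon_g=\varepsilon\,(1+o_p(1))+\frac{\sqrt{2d}}n\,Z_n,\tag{13}$$
*where $Z_n\to\mathcal N(0,V^2)$ in distribution.*

*Proof:* See Appendix E.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 5.**

*(a) Let $s$ be standardized and non-Gaussian, with a finite fifth moment. Let it have a positive, locally absolutely continuous density $f_s$ whose score $\psi=-f_s'/f_s$ satisfies $|\psi(t)|\le C(1+|t|)$. Put $\kappa=\mathrm E\psi(s)^2$. Then $\inf_gV=1/(\kappa-1)$.*

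*Let further $d\to\infty$, $n/d\to\infty$, and for a fixed $\lambda>0$,*
$$\varepsilon_*=\frac{\lambda\sqrt{2d}}{n(\kappa-1)} .\tag{14}$$
*There are a model with $\varepsilon=0$ and a family of models with $\varepsilon_0=\varepsilon_*$, all as in Proposition 4 with limit law $s$ and the same $w$, such that every test of asymptotic level $\alpha$ under the first model has asymptotic worst-case power at most*
$$\Phi(\lambda-z_\alpha)\tag{15}$$
*over the family. Tests based on $\hat\varepsilon_g$ come arbitrarily close to (15).*

*(b) If $n/d\to0$, there are a model whose output is exactly a non-Gaussian source, and a family of models whose output is a 45-degree mixture of two non-Gaussian sources, such that the worst-case power of every test exceeds its level by at most $o(1)$.*

*Proof:* See Appendix F.

Three remarks are in order.

1. The constant $V$ has two meanings. By [1], one-unit FastICA attains an ISR of about $Vd/n$ from $n$ samples. By (13), the same number of samples measures an ISR with resolution $V\sqrt{2d}/n$.
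2. The models in Proposition 5 have orthogonal mixing matrices, so knowing the covariance does not help. Their remaining sources are Gaussian. These can be made non-Gaussian by perturbations of total variation $o(1/(nd))$, which leave the conclusions unchanged. The constant in (14) is not claimed to be optimal for every particular set of interferers.
3. The guarantees are for one output at a time and for data independent of $w$. For very heavy-tailed sources Propositions 1 and 2 remain valid, but the test may reject a good output. The constant $C_\alpha$ has not been evaluated numerically.

## 5. EXAMPLE OF UTILIZATION

Smart FastICA [1] chooses between candidate estimates of a source by their predicted SIR. The results above allow the choice to be made by measured SIR, among algorithms for which no analysis exists.

Let a fixed number of algorithms be run on $N$ samples, with $d\to\infty$ and $N/d\to\infty$. Set aside $n$ further samples, where
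$$d+N/\sqrt d\ \ll\ n\ \ll\ N .\tag{16}$$
Suppose that the candidate vectors satisfy the assumptions of Proposition 3. For a Laplace source, for example, unit output power is a suitable scale, because $h_k(\pm1)=-28/81$.

By (16), $\sqrt d/n=o(d/N)$. Propositions 2 and 3 then give $\hat\varepsilon-\varepsilon_0=o_p(\varepsilon_0+d/N)$ for each candidate. The accepted candidate with the smallest $\hat\varepsilon$ therefore has population ISR at most
$$(1+o_p(1))\min\varepsilon_0+o_p(d/N),$$
where the minimum is over the candidates. The last term is negligible on the Cramér–Rao scale $d/N$. A vanishing fraction of the data thus suffices to measure an ISR of that order with an error tending to 0 dB, and to select an asymptotically best candidate.

## 6. APPENDIX: PROOFS

### A. Random permutations

**Lemma 1.** *Let $f,\tilde f\in\mathbb C^n$ have norms at most one, and let $f_\pi$ denote $f$ reordered by a uniform random permutation $\pi$. Then*
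$$\mathrm E\,|\langle f_\pi\tilde f\rangle-\langle f\rangle\langle\tilde f\rangle|^2\le1/(n-1).\tag{17}$$
*If $f$ and $\tilde f$ are centered and $n\ge4$, then for every matrix $M$,*
$$\mathrm E\,|f_\pi^TM\tilde f_\pi|\le C\|M\|_F+\sum_t|M_{tt}|,\tag{18}$$
*with an absolute constant $C$. Bound (18) also holds if the entries of $(f_\pi,\tilde f_\pi)$ are replaced by i.i.d. centered pairs with variances at most one.*

*Proof.* Two distinct entries of $f^\circ_\pi$ have covariance $-\|f^\circ\|^2/(n-1)$. Hence the left side of (17) equals $\|f^\circ\|^2\|\tilde f^\circ\|^2/(n-1)$.

In (18), the diagonal contributes at most $\sum_t|M_{tt}|\langle|f\tilde f|\rangle\le\sum_t|M_{tt}|$. Expand the second moment of the off-diagonal part, and group the terms by the pattern of coincidences among the four indices. Consider a pattern with $j\in\{2,3,4\}$ distinct indices. Its coefficients have total absolute value at most $n^{j-2}\|M\|_F^2$.

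The corresponding expectation is a sum over distinct $j$-tuples, divided by $n(n-1)\cdots(n-j+1)$. By inclusion and exclusion, that sum is a bounded combination of products of unrestricted sums. An unrestricted sum with one factor vanishes. One with $r\ge2$ factors is at most $n^{r/2}$ in modulus. The expectation is therefore $O(n^{2-j})$, and the second moment is $O(\|M\|_F^2)$. In the i.i.d. case only $j=2$ contributes. ∎

### B. Proof of Proposition 1

We first note a simple fact. If $(f_0,f_1)$ and $(\tilde f_0,\tilde f_1)$ are orthonormal pairs, the $2\times2$ matrix $M=[\langle f_i\tilde f_j\rangle]$ is a contraction. Hence
$$|\det M|\le|Mz|\le1\quad\text{for every unit }z\in\mathbb C^2.\tag{19}$$
The pairs $(e,ye)$ and $(1,y)$ give $|D(y,y)|\le1$, so $|h|\le2$. Acceptance therefore requires $\zeta\le2/5$, that is, $1/(n-1)\le4\alpha/225$. We assume this.

Condition on the unordered values in each row of $S$. The rows are then independent uniform permutations, and $c_j$, $k$ and $\varepsilon$ are fixed. We may assume $\varepsilon>0$. Write $x^\circ=\sum c_ju_j$, where the $u_j$ are the centered and normalized sources with suitable signs, and terms with $c_j=0$ are omitted.

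If $c_k^2\ge\frac13\sum c_j^2$, put $I=\{k\}$. Otherwise add indices to $I$ one by one until its share of $\sum c_j^2$ first reaches $1/3$. In this second case the share is at most $2/3$. Put
$$a_0=\sum_{j\in I}c_ju_j,\quad b_0=\sum_{j\notin I}c_ju_j,\quad P_a=\sum_{j\in I}c_j^2,\quad P_b=\sum_{j\notin I}c_j^2 .$$
The variables $\langle u_ju_l\rangle$, $j<l$, are centered and uncorrelated. By (17), $\|a_0\|^2/P_a$ and $\|b_0\|^2/P_b$ have mean one and variance at most $2/(n-1)$. Both lie in $[1/2,3/2]$, except with probability at most $16/(n-1)<0.29\alpha$.

When $a_0,b_0\ne0$, let $a,b$ be their normalized versions and $r=\langle ab\rangle$. Factor $e=e_ae_b$, where $e_a=\exp(i\sum_{j\in I}\xi_js_j)$. Then $D(a,b)=\det M$ for the pairs $(e_a,ae_a)$ and $(e_b,be_b)$. Choose $z$ in (19) so that $z_0e_b+z_1be_b$ is centered.

Applying one further uniform permutation to all rows in $I$ does not change the joint law. Averaging over it, (17) gives
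$$\mathrm E|D(a,b)|^2\le\frac2{n-1},\qquad \mathrm Er^2\le\frac1{n-1}.$$
Thus $|D(a,b)|+|r|\le\zeta$, except with probability at most $(1+\sqrt2)^2\alpha/9<0.65\alpha$. Let $\mathcal E$ be the event that this bound and the two norm bounds hold. Then $\Pr(\mathcal E)\ge1-\alpha$.

Suppose that $\mathcal E$ holds and the output is accepted. Write $y=pa+qb$ with $p,q>0$. Since $p^2+q^2+2pqr=1$,
$$\langle ay\rangle\langle by\rangle=r+pq(1-r^2).$$
Definition (7) gives
$$D(a,b)=rD(y,y)+h\,pq(1-r^2)+B(a,b),$$
so $pq(1-r^2)\le\theta$. For $\tau=q/p=\|b_0\|/\|a_0\|$ it follows that
$$\frac{\tau}{1+\tau^2}=\frac{pq}{p^2+q^2}\le pq(1+|r|)\le\frac\theta{1-|r|}\le\frac{5\theta}3\le\frac13 .\tag{20}$$
The norm bounds give $\tau^2\le6$, and in the second case also $\tau^2\ge1/6$. On the range $1/6\le\tau^2\le6$, the left side of (20) is at least $\sqrt6/7>1/3$. Hence the first case holds and $\tau^2<1/6$.

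Now (20) gives $\tau\le35\theta/18<2\theta$. Since $\|a_0\|=c_k$, we obtain $\varepsilon=P_b/c_k^2\le2\tau^2\le8\theta^2$. ∎

### C. Proof of Proposition 2

We keep the notation and conditioning of Appendix B. Constants in $O(\cdot)$ depend only on $\alpha$. Finitely many bounds below come from moment estimates through Markov's inequality. Their constants are chosen so that all hold outside one event of probability $\alpha$.

We prove (10) when these bounds hold, $\mathcal E$ holds, and the output is accepted. Only the case $I=\{k\}$, $a=u_k$ can then occur. If $\varepsilon=0$, the event $\mathcal E$ is not needed: put $p=1$, $q=0$ and omit all terms containing $b$.

We have $\tau\le2\theta$ and $\max(|r|,n^{-1/2})\le\zeta\le2\theta$. Also $p^{-2}=1+\tau^2+2\tau r$ and $\|b_0\|^2/P_b=1+O(n^{-1/2})$. Therefore
$$\tfrac12\le p^2\le2,\qquad q=O(\theta),\qquad q^2=\varepsilon(1+O(\theta)).\tag{21}$$

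*Step 1: bilinear estimates.* Condition also on all rows other than $k$. Let $P$ project onto the span of their centered versions, and put
$$m'=\operatorname{rank}P,\qquad J=P-(m'/n)I_n .$$
Then $\|J\|\le1$ and $\|J\|_F^2\le d$. Since $Q-P$ is a projector of rank at most one, $\sum_t|J_{tt}|\le\nu+2$.

Let $f$ stand for a centered elementwise function of row $k$ with $\|f\|\le1$. Let $v$ stand for a sequence fixed by the conditioning, with $\|v\|\le1$. Call a sequence

- *type I* if it is $vf$ with all $|v_t|=1$, or if it is $n^{-1/2}v$;
- *type II* if it is $vf$ or $v$.

We claim that
$$(\text{I},J\,\text{I})=O(\omega),\qquad(\text{I},J\,\text{II})=O(\sqrt\omega).\tag{22}$$

For a pair $vf,\ \tilde v\tilde f$ with $|v_t|=1$, apply (18) to $M=\operatorname{diag}(\bar v)J\operatorname{diag}(\tilde v)$ and divide by $n$. If $|\tilde v_t|=1$, this gives $O(\omega)$. If only $\|\tilde v\|\le1$, then
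$$\|M\|_F^2=\sum_t|\tilde v_t|^2(J^2)_{tt}\le n,\qquad \sum_t|M_{tt}|\le\Big(n\sum_tJ_{tt}^2\Big)^{1/2},\tag{23}$$
which gives $O(\sqrt\omega)$. For $|v_t|=1$, (17) gives $(vf,J\tilde v)=O(n^{-1/2})$. The remaining cases follow from the Cauchy–Schwarz inequality and $\mathrm E\|\tilde v\tilde f\|^2\le1$. This proves (22).

*Step 2: decomposition of $F$.* For $v\in\mathcal L$, put
$$F_v=(\varphi v-\langle ve\rangle)e-D(y,y)v .$$
Then $F=pF_a+qF_b$ exactly. Bessel's inequality gives $\|F_v\|\le2$ for unit $v$. With $f_0=e_a$ and $f_1=ae_a$,
$$F_a=\varphi\,e_bf_1^\circ-\langle ae\rangle\,e_bf_0^\circ-D(y,y)\,a+\big(\varphi\langle f_1\rangle-\langle ae\rangle\langle f_0\rangle\big)e_b,$$
$$F_b=\big(\varphi\,be_b-\langle be\rangle e_b\big)\big(f_0^\circ+\langle f_0\rangle\big)-D(y,y)\,b .$$
By (17),
$$\varphi=\langle f_0\rangle\langle e_b\rangle+O(n^{-1/2}),\qquad\langle ae\rangle=\langle f_1\rangle\langle e_b\rangle+O(n^{-1/2}).$$
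The last coefficient in $F_a$ is therefore $O(n^{-1/2})$.

Thus $F_a$ and $a$ are combinations, with bounded coefficients, of a fixed finite list of type I sequences. The same holds for $F_b$ and $b$ with type II. The coefficients are random, but (22) is applied only to the listed sequences. We obtain
$$(F,JF)=q^2(F_b,JF_b)+O(\omega+q\sqrt\omega),\tag{24}$$
$$(F,Jy)=q^2(F_b,Jb)+O(\omega+q\sqrt\omega).\tag{25}$$

*Step 3: the interference term.* For $v\in\mathcal L$, (7) gives
$$\langle vF_b\rangle=D(v,b)-D(y,y)\langle vb\rangle=-h\langle vb\rangle+h\langle vy\rangle\langle by\rangle+B(v,b).$$
Here $\langle by\rangle=q+pr=O(\theta)$ and $\eta\le\theta|h|$. Hence $\|QF_b+hb\|=O(\theta|h|)$. This is the step at which the test replaces assumptions on the sources.

Since $PQ=P$ and $Pb=b$, the same bound holds with $P$ in place of $Q$. Using also $Jb=(1-m'/n)b$, we get
$$(F_b,JF_b)=|h|^2(1+O(\theta))+O(d/n),\qquad(F_b,Jb)=O(|h|).\tag{26}$$

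*Step 4: from $P$ to $Q$.* We have $|T(F)|\le4$ and $\varepsilon|h|^2\le2$. So (10) is trivial unless $\omega$ is below a small constant depending on $\alpha$, and we assume that it is. Then
$$\|Pa\|^2=m'/n+(a,Ja)\le\tfrac14+O(\omega)\le\tfrac12 .$$
Hence $m'=m-1$ and $\|y-Py\|^2=p^2\|a-Pa\|^2\ge1/4$.

The operator $Q-P$ projects onto $y-Py$, and $F\perp y$. Therefore
$$T(F)=(F,JF)+\frac{|(F,Jy)|^2}{\|y-Py\|^2}.\tag{27}$$
By (25) and (26), the last term is $O(\omega^2+q^2\omega+q^4|h|^2)$. Combining this with (21), (24) and (26) gives
$$T(F)=|h|^2\varepsilon(1+O(\theta))+O\big(\varepsilon d/n+\sqrt{\varepsilon\omega}+\omega\big),$$
which is (10). ∎

### D. Proof of Proposition 3

The sample variances tend to one in $L^1$, uniformly over the sources. Hence $\varepsilon=\varepsilon_0(1+o_p(1))$, and the two definitions of $k$ agree with probability tending to one.

*Matrix concentration.* Put $\delta=\sqrt{d/n}$, and let $z_t$ be the columns of $S$. We use [14, Corollary 2]. It states the following for $n\ge2d$ i.i.d. centered isotropic vectors $Y_t\in\mathbb R^d$ whose unit projections have fifth absolute moments at most $K'$. With probability at least $1-1/d$,
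$$\Big\|n^{-1}\sum_tY_tY_t^T-I_d\Big\|\le C_{K'}\big(\max_t|Y_t|^2/n+\delta\big).$$

Let $\chi$ be a real function with $|\chi|\le1$. Apply the result to $z_t$, and to the whitened version of $\pm(2+\chi(z_t))^{1/2}z_t$ with independent random signs. Rosenthal's inequality gives the moment condition. Chebyshev's inequality gives $\max_t|z_t|^2\le d+O_p(\sqrt{nd})$. Thus
$$\Big\|n^{-1}\sum_t\chi(z_t)z_tz_t^T-\mathrm E[\chi(z_1)z_1z_1^T]\Big\|=O_p(\delta).\tag{28}$$
For bounded $d$, (28) follows directly from Chebyshev's inequality. The corresponding vector and scalar averages also deviate by $O_p(\delta)$, by a variance calculation.

*The test statistic.* The form $D$ is unchanged when constants are added to its arguments. By (28) and independence of the sources, in spectral norm,
$$[\langle s_j^\circ s_l^\circ\rangle]=I_d+O_p(\delta),\qquad[D(s_j^\circ,s_l^\circ)]=\varphi^2I_d+\operatorname{diag}(\beta_j)+O_p(\delta),$$
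where $\beta_j=h_j(\xi_j)\prod_{l\ne j}\varphi_l(\xi_l)^2$.

Bounded third moments give $|h_j(t)|\le C|t|$, and $|\varphi_l(t)-1|\le t^2/2$. Hence $\beta_k=h_k(\xi_k)+O(\varepsilon_0)$, while $\beta_j=O(\sqrt{\varepsilon_0})$ uniformly in $j\ne k$.

In the basis of symmetrically whitened sources, $y$ is within $O_p(\delta+\sqrt{\varepsilon_0})$ of the $k$-th basis vector, up to sign. It follows that $h-h_k(\xi_k)$ and $\eta$ are both $O_p(\delta+\sqrt{\varepsilon_0})$. This proves the claims about $h$ and $\theta$.

*The diagonal of $Q$.* Put $\tilde z_t=(1,z_t^T)^T$, $H=\sum_t\tilde z_t\tilde z_t^T$ and $H_t=H-\tilde z_t\tilde z_t^T$. We have $H/n=I_{d+1}+o_p(1)$ and $\max_t|\tilde z_t|^2=o_p(n)$. With probability tending to one, therefore, $m=d$ and $H_t\succeq(n/2)I_{d+1}$ for all $t$. Then
$$Q_{tt}+\frac1n=\frac{q_t}{1+q_t},\qquad q_t=\tilde z_t^TH_t^{-1}\tilde z_t .$$
Conditionally on any $H_t\succeq(n/2)I_{d+1}$, the variable $q_t$ has mean $\operatorname{tr}H_t^{-1}$ and variance at most $C\|H_t^{-1}\|_F^2\le C'd/n^2$. The Sherman–Morrison formula gives $0\le\operatorname{tr}H_t^{-1}-\operatorname{tr}H^{-1}\le2/n$. Thus
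$$\sum_t|q_t-\operatorname{tr}H^{-1}|=O_p(\sqrt d).$$
So the numbers $Q_{tt}$ have total deviation $O_p(\sqrt d)$ from a common value, and hence from their mean $m/n$. We have shown, using only (R), that
$$\nu=O_p(\sqrt d),\qquad\max_tQ_{tt}=o_p(1).\tag{29}$$

Finally, (11) follows from (10), because $\hat\varepsilon$ does not depend on $\alpha$ and $\alpha$ is arbitrary. ∎

### E. Proof of Proposition 4

Write $x=\xi_ks_k+\Delta$, and let $P$ and $J$ be as in Appendix C. Both matrices and $\Delta$ are independent of $s_k$. By (29) and $P\preceq Q$,
$$\max_tP_{tt}=o_p(1),\qquad\max_t(J^2)_{tt}=o_p(1),\qquad\sum_tJ_{tt}^2=o_p(\sqrt d).\tag{30}$$
Call a term *negligible* if it is $o_p(\varepsilon_0+\sqrt d/n)$. Since $d\to\infty$, both $1/n$ and $\sqrt{\varepsilon_0/n}$ are negligible.

Put $\mu_n=\mathrm E[s_kg(\xi_ks_k)]$ and $\rho_n=\mathrm Eg'(\xi_ks_k)$, and define the i.i.d. zero-mean sequences
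$$f=g(\xi_ks_k)-\mathrm Eg(\xi_ks_k)-\mu_ns_k,\qquad\dot f=g'(\xi_ks_k)-\rho_n .$$
Then $\mu_n\to\mu$, $\rho_n\to\rho$, and $\operatorname{var}f_t\to\gamma:=\operatorname{var}g(s)-\mu^2$.

Taylor's formula and independence give
$$\mathrm Eg(x)=\mathrm Eg(\xi_ks_k)+O(\varepsilon_0),\qquad\mathrm E[xg(x)]=\xi_k\mu_n+O(\varepsilon_0).$$
The regression slope $\hat b=\hat\mu/\|x^\circ\|$ therefore satisfies $\hat b\,\xi_k=\mu_n+O_p(\varepsilon_0+n^{-1/2})$. Expanding $g(x)$ once more,
$$F_g=f+(\rho_n-\hat b)\Delta+\Delta\dot f+R+r_1s_k+r_0 .\tag{31}$$
Here $r_0,r_1$ are scalars of order $O_p(\varepsilon_0+n^{-1/2})$, and $|R|\le C\Delta^2$. Since $\mathrm E\Delta_t^4=O(\varepsilon_0^2)$, we have $\|R\|=O_p(\varepsilon_0)$.

Insert (31) in $(F_g,JF_g)$. Conditional second moments, together with (18), (23) and (30), give the following.

- $\|Jf\|=O_p(\delta)$, $(f,Js_k)=O_p(\sqrt d/n)$ and $(f,J1)=O_p(n^{-1/2})$. So the products of $f$ with the last three terms of (31) are negligible.
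- All other products involving those three terms are negligible by the Cauchy–Schwarz inequality.
- $(f,J\Delta)=O_p(\sqrt{\varepsilon_0/n})$ is negligible.
- $(f,J(\Delta\dot f))=O_p\big([\varepsilon_0(1+\sum_tJ_{tt}^2)/n]^{1/2}\big)$ is negligible.
- $\|J(\Delta\dot f)\|^2$ has conditional mean at most $C\|\Delta\|^2\max_t(J^2)_{tt}=\varepsilon_0\,o_p(1)$. So the products of $\Delta\dot f$ with itself and with $\Delta$ are negligible.
- $(\Delta,J\Delta)=\|\Delta^\circ\|^2-(m'/n)\|\Delta\|^2=\varepsilon_0(1+o_p(1))$.

Identity (27) also holds for $F_g$. We have $\|Py\|=o_p(1)$, $\|Jy\|=o_p(1)$ and $\|F_g-f\|=O_p(\sqrt{\varepsilon_0}+n^{-1/2})$. The estimates above also give $(f,Jy)=O_p(\varepsilon_0+\sqrt d/n)$. The last term of (27) is thus negligible, and
$$T(F_g)=(\mu-\rho)^2\varepsilon_0+n^{-1}f^TJf+\text{negligible terms}.\tag{32}$$

Since $\operatorname{tr}J=0$, the diagonal part of $f^TJf$ has conditional mean zero. Its conditional variance is $o_p(d)$ by (30). The off-diagonal part has a matrix $J_0$ with
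$$\|J_0\|\le1,\qquad\|J_0\|_F^2=m'-\sum_tP_{tt}^2=d(1+o_p(1)).$$

We use the central limit theorem for quadratic forms [15]. For independent standardized variables with bounded fourth moments, and symmetric zero-diagonal matrices with $\|J_0\|/\|J_0\|_F\to0$, the quadratic form divided by $\sqrt2\|J_0\|_F$ tends to $\mathcal N(0,1)$. Applied conditionally, it gives $f^TJf/\sqrt{2d}\to\mathcal N(0,\gamma^2)$. If $\gamma=0$, Chebyshev's inequality suffices.

Division of (32) by $(\hat\mu-\hat\rho)^2$, which tends to $(\mu-\rho)^2$ in probability, yields (13). ∎

### F. Proof of Proposition 5

*A common construction.* Let $(Y,U)$ be a pair of real variables, and let $G'$ be an independent standard normal vector in $\mathbb R^{d-1}$. Let $w$ select the first mixture. The columns of $X$ are distributed as
$$(Y,G')\quad\text{under the null,}\qquad\big(Y,\ U\vartheta+(I-\vartheta\vartheta^T)G'\big)\quad\text{under alternative }\vartheta,$$
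where $\vartheta$ is a unit vector. Under the null, $Y$ is itself a source and $\varepsilon=0$. Let $\Lambda_n$ be the likelihood ratio of the uniform mixture over $\vartheta$ to the null. Worst-case power is at most the power against this mixture.

Let $\ell_y$ be the conditional density of $U$ given $Y=y$, divided by $\Phi'$. Let $a_j(y)$ be its coefficients in the orthonormal Hermite polynomials. Then $a_0=1$ and $a_1(y)=\mathrm E[U\mid Y=y]$. Put
$$\Sigma_1=\sum_ta_1(Y_t)^2,\qquad\Sigma_2=\sum_t\sum_{j\ge1}a_j(Y_t)^2 .$$
For independent uniform $\vartheta,\vartheta'$ and $r=\vartheta^T\vartheta'$,
$$\mathrm E_0[\Lambda_n^2\mid Y_1,\dots,Y_n]=\mathrm E_r\prod_t\sum_{j\ge0}a_j(Y_t)^2r^j\le\mathrm E_r\exp(r\Sigma_1+r^2\Sigma_2).$$
We have $\mathrm E\exp(tr)\le\exp(t^2/(2(d-1)))$. Write $\exp(r^2\Sigma_2)=\mathrm E_G\exp(\sqrt{2\Sigma_2}\,rG)$, with $G$ standard normal. For $2\Sigma_2<d-1$ this gives
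$$\mathrm E_0[\Lambda_n^2\mid Y_1,\dots,Y_n]\le\Big(1-\frac{2\Sigma_2}{d-1}\Big)^{-1/2}\exp\frac{\Sigma_1^2}{2(d-1-2\Sigma_2)} .\tag{33}$$

*Part (b).* Let $s_1,s_2$ be independent, with a common standardized non-Gaussian density lying between $\Phi'/2$ and $3\Phi'/2$. Put $Y=(s_1+s_2)/\sqrt2$ and $U=(s_1-s_2)/\sqrt2$. The alternatives are ICA models with $\varepsilon_0=1$, and $Y$ is non-Gaussian by Cramér's theorem.

Exchanging $s_1$ and $s_2$ shows that $\Sigma_1=0$. Also $\ell_y\le9$, so $\Sigma_2\le8n=o(d)$. By (33), $\mathrm E_0\Lambda_n^2\to1$, and the total variation distance tends to zero.

*Part (a), the infimum.* Integration by parts shows that $\psi(s)-s$ is orthogonal to $1$ and $s$, that its variance is $\kappa-1>0$, and that
$$\rho-\mu=\mathrm E[g(s)(\psi(s)-s)].$$
The Cauchy–Schwarz inequality gives $V\ge1/(\kappa-1)$. Equality is approached by smooth compactly supported $g$ tending to $\psi(s)-s$ in $L^2$.

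*Part (a), the second moment.* Choose $c,\sigma>0$ with $c^2+\sigma^2=1$ and $\sigma^2/c^2=\varepsilon_*$. With $G$ standard normal and independent of $s$, put
$$Y=cs+\sigma G,\qquad U=-\sigma s+cG .$$
The null and all alternatives satisfy the assumptions of Proposition 4, and $\varepsilon_0=\varepsilon_*$ under the alternatives.

The joint density of $(Y,U)$ is $f_s(cy-\sigma u)\Phi'(\sigma y+cu)$. Hence $\ell_y(u)$ is proportional to $\exp W_y(u)$, where
$$|W_y(u)|\le C\sigma(1+|y|)|u|+C\sigma^2u^2 .$$
For small $\sigma$ and $\sigma(1+|y|)\le1$, it follows that
$$\sum_{j\ge1}a_j(y)^2=\frac{\operatorname{var}\exp W_y(G)}{[\mathrm E\exp W_y(G)]^2}\le C'\sigma^2(1+|y|)^2 .$$
Since $n\sigma^4=O(d/n)\to0$ and the fourth moment of $Y$ is bounded, the condition on $y$ holds for all $Y_t$ with probability tending to one. Thus $\Sigma_2=O_p(n\sigma^2)=O_p(\sqrt d)$.

The $u$-derivative of the joint density integrates to zero over $u$. This gives $\mathrm E[\sigma\psi(s)-cG\mid Y]=0$, and so
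$$a_1(Y)=\sigma\,\mathrm E[\psi(s)-s\mid Y].$$
By the inequalities of Jensen and Chebyshev,
$$\Sigma_1\le n\sigma^2(\kappa-1)(1+o_p(1))=\lambda\sqrt{2d}\,(1+o_p(1)).$$

By (33), there are events $\Omega_n$ depending only on the $Y_t$, with probability tending to one, such that $\tilde\Lambda_n=\Lambda_n1_{\Omega_n}$ satisfies
$$\limsup\mathrm E_0\tilde\Lambda_n^2\le\exp(\lambda^2).\tag{34}$$
The $Y_t$ have the same law under all the models, so $\mathrm E_0|\Lambda_n-\tilde\Lambda_n|\to0$.

*Part (a), the power.* Fix $g$, and put
$$Z=\frac{n\hat\varepsilon_g}{V\sqrt{2d}},\qquad\lambda_g=\frac{\lambda}{(\kappa-1)V}.$$
By Proposition 4, $Z\to\mathcal N(0,1)$ under the null and $Z\to\mathcal N(\lambda_g,1)$ under the alternatives. Its law does not depend on $\vartheta$. The test $Z>z_\alpha$ thus has limiting power $\Phi(\lambda_g-z_\alpha)$, and $\lambda_g$ can be made arbitrarily close to $\lambda$.

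For the converse, let $L_\lambda(t)=\exp(\lambda t-\lambda^2/2)$, and let $\chi$ be bounded and continuous. By (34) and the two limits of $Z$,
$$\limsup\mathrm E_0\big(\tilde\Lambda_n-\chi(Z)\big)^2\le\exp(\lambda^2)-\exp(\lambda_g^2)+\mathrm E\big(\chi(G)-L_{\lambda_g}(G)\big)^2 .\tag{35}$$
The right side is arbitrarily small when $\lambda_g$ is close to $\lambda$ and $\chi(G)$ is close to $L_\lambda(G)$ in $L^2$.

For any test $0\le\Psi\le1$ and $t_0=L_\lambda(z_\alpha)$,
$$\mathrm E_0[\Lambda_n\Psi]\le\mathrm E_0|\Lambda_n-\chi(Z)|+t_0\,\mathrm E_0\Psi+\mathrm E_0(\chi(Z)-t_0)_+ .$$
Let $n\to\infty$, and then let $\lambda_g\to\lambda$ and $\chi\to L_\lambda$. By (35), the limiting power is at most
$$t_0\alpha+\mathrm E(L_\lambda(G)-t_0)_+=\Phi(\lambda-z_\alpha).\qquad∎$$

## 7. REFERENCES

[1] P. Tichavský, Z. Koldovský and E. Oja, "Asymptotic performance of the FastICA algorithm for independent component analysis and its improvements," *Proc. IEEE Workshop on Statistical Signal Processing*, 2005.

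[2] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693.

[3] T. Wei, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," arXiv:1408.0145.

[4] F. Meinecke, A. Ziehe, M. Kawanabe and K.-R. Müller, "A resampling approach to estimate the stability of one-dimensional or multidimensional independent components," *IEEE Trans. Biomedical Engineering*, vol. 49, 2002.

[5] D. S. Matteson and R. S. Tsay, "Independent component analysis via distance covariance," arXiv:1306.4911.

[6] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156.

[7] S. Kumar, P. Sarkar, P. Bickel and D. Bean, "Nonparametric evaluation of noisy ICA solutions," arXiv:2401.08468.

[8] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, vol. 80, 2000.

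[9] N. Goyal, S. Vempala and Y. Xiao, "Fourier PCA and robust tensor decomposition," arXiv:1306.5825.

[10] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Annals of Statistics*, vol. 34, 2006.

[11] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, 2014.

[12] Yu. I. Ingster, A. B. Tsybakov and N. Verzelen, "Detection boundary in sparse regression," *Electronic Journal of Statistics*, vol. 4, 2010.

[13] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proc. FOCS*, 2017.

[14] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," arXiv:1606.03557.

[15] P. de Jong, "A central limit theorem for generalized quadratic forms," *Probability Theory and Related Fields*, vol. 75, 1987.
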